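# Sharp Bounds for Sampled Integral Operators with Application to the Nyström Method and Kernel Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for the Nyström method rest on how well $m$ random samples approximate the integral operator of a kernel. Matrix concentration answers this question only up to a logarithm of the dimension, which some kernels need and others do not. We close this gap. For arbitrary independent random vectors $X_i\in\mathbb R^n$, random signs $\varepsilon_i$ and $q\ge\ln n$, we show that the $L_q$ norm of $\|\sum_i\varepsilon_iX_iX_i^\top\|$ equals, up to universal constants, a variance term plus the largest $L_q$ norm in a single fixed direction. The main step is a noncommutative Khintchine inequality with no logarithm on the variance term, valid for all coefficients of rank at most two. For every bounded kernel, we obtain an explicit number of uniformly sampled columns that gives relative error bounds for the Nyström method at all ranks. When the ridge leverage scores are of equal order, this number is also necessary for approximating the operator. We apply the bound to product kernels and to the number of support vectors in kernel classification.

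## 1 Introduction

The Nyström method replaces a large kernel matrix by a low rank matrix built from a few sampled columns (Williams and Seeger, 2001; Drineas and Mahoney, 2005). Jin et al. (2011) asked which properties of a kernel make uniform sampling work well. They gave two analyses, one using a concentration inequality for the integral operator and one using the sampling theorem of Candès and Romberg (2007). Both tools compare the sampled operator $L_m$ with its mean $L$. Later analyses make this comparison at a chosen scale $\lambda$ (Bach, 2013; Alaoui and Mahoney, 2015; Rudi et al., 2015), through
$$\Delta=\big\|(L+\lambda)^{-1/2}(L_m-L)(L+\lambda)^{-1/2}\big\|.$$
We first recall what is known about this quantity.

Let $d$ be the effective dimension and $R\ge d$ the largest leverage score at scale $\lambda$. Rudelson's theorem (Rudelson, 1999) and the matrix Bernstein inequality (Tropp, 2015) give, for $d\ge2$ and with high probability,
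$$\Delta=O\left(\sqrt{\frac{R\ln d}{m}}+\frac{R\ln d}{m}\right).\tag{1}$$
The weakness of (1) is that it treats every kernel as a coupon collector problem. Two kernels may have the same eigenvalues and the same coherence, although one needs $R\ln d$ samples and the other only $R$.

The logarithm has been removed when some moment of order above two is bounded in all directions, independently of the dimension (Srivastava and Vershynin, 2013, and Oliveira, 2016, for the lower tail; Tikhomirov, 2018, for both tails). Kernels with localized functions, such as Sobolev kernels, violate this assumption. Comparison with Gaussian matrices is another route (Brailovskaya and van Handel, 2024; Tropp, 2025, 2026). For the upper tail, however, it retains a term in which $R/m$ is multiplied by a power of the logarithm.

In this study we determine the order of $\Delta$. Let $B_s$ be the largest squared $L_{2s}$ norm of a function normalized at scale $\lambda$. For every bounded kernel and $q\ge\max(2,\ln d)$, we prove
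$$(\mathrm E\Delta^q)^{1/q}\le C\left(\sqrt{\frac Rm}+\frac Rm+\max_{2\le s\le q}\frac{B_s}{s}\Big(\frac qm\Big)^{1-1/s}\right).\tag{2}$$
The reverse inequality holds for $q\le R\le m$ when the leverage scores are of equal order. This includes all shift-invariant kernels on a torus. The last term in (2) is the sampling error of one fixed function. Thus the logarithm is needed only when a single function needs it.

The bound follows from two general inequalities, which are the main contribution. Theorem 6 treats sums of fixed matrices of rank at most two with random signs. Theorem 11 is a two-sided estimate for arbitrary independent vectors.

Bounds of the form in Theorem 6 were known for matrices with independent entries. Bandeira and van Handel (2016) proved the Gaussian case. The case of signs was conjectured by Latała and Świątkowski (2022) and proved up to an iterated logarithm by Latała (2024), and a recent preprint (arXiv:2612.28522) gives two-sided estimates for independent entries. For coefficients of unrestricted rank such a bound is false (Bandeira et al., 2023). To our knowledge, it was not known for rank-one coefficients in arbitrary position, which is the case that kernels require.

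## 2 Notations and Background

Let $\kappa$ be a kernel with $\kappa(x,x)\le1$ and a separable reproducing kernel Hilbert space $\mathcal H$. Let $\hat x_1,\dots,\hat x_m$ be independent samples from a distribution $P$. Define
$$Lf=\int\kappa(x,\cdot)f(x)\,dP(x),\qquad L_mf=\frac1m\sum_{i=1}^m\kappa(\hat x_i,\cdot)f(\hat x_i),$$
with eigenvalues $\rho_1\ge\rho_2\ge\cdots$ and $\hat\rho_1\ge\hat\rho_2\ge\cdots$. If $P$ is uniform on $N$ data points with kernel matrix $K$, this is uniform column sampling with replacement, and the eigenvalues of $K$ are $N\rho_k$.

Fix $\lambda>0$ and put $\|f\|_\lambda^2=\|f\|_{L_2(P)}^2+\lambda\|f\|_{\mathcal H}^2$. Let $X(x)=(L+\lambda)^{-1/2}\kappa(x,\cdot)$. The leverage score of $x$ is $|X(x)|^2$, and we set
$$d=\int|X|^2dP,\qquad R=\operatorname{ess\,sup}|X|^2,\qquad B_s=\sup_{\|f\|_\lambda\le1}\|f\|_{L_{2s}(P)}^2 .$$
The functions with $\|f\|_\lambda\le1$ are exactly $\langle u,X(\cdot)\rangle$ with $|u|\le1$. Hence $B_s\le R^{1-1/s}$, and (2) contains (1).

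We write $|\cdot|$ for Hilbert space norms and $\|\cdot\|$ for the spectral norm. For a random scalar, vector or operator, $\|\cdot\|_q$ is the $L_q$ norm of its norm. Throughout, $q\ge2$ is an integer and the $\varepsilon_i$ are independent uniform signs. The constants $C,c>0$ are universal unless stated otherwise.

Let $\mathcal K_q=\{h:\max_i|h_i|\le1,\ \sum_ih_i^2\le q\}$, and define the norm $[b]_q=\max_{h\in\mathcal K_q}\sum_ih_ib_i$. It is increasing in each $|b_i|$. If $I$ indexes the $Q\le q$ largest $|b_i|$, then
$$\Big(\sum_{i\notin I}b_i^2\Big)^{1/2}\le[b]_q/\sqrt Q.\tag{3}$$
Indeed, $|b_i|\le[b]_q/Q$ outside $I$. If (3) failed, $h=\sqrt Q\,b_{I^c}/|b_{I^c}|$ would lie in $\mathcal K_q$ and have $\sum_ih_ib_i>[b]_q$.

We use five published results.

- **(F1)** (Hitczenko, 1993) $[b]_q\le C\|\sum_i\varepsilon_ib_i\|_q$.
- **(F2)** (Latała, 1997) For independent copies $\eta_1,\dots,\eta_m$ of a symmetric variable $\eta$, the norm $\|\sum_i\eta_i\|_q$ is within universal factors of the supremum of $(q/s)(m/q)^{1/s}\|\eta\|_s$ over $\max(2,q/m)\le s\le q$.
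- **(F3)** (Carbery and Wright, 2001) There is $C_0\ge1$ such that $\|f\|_t\le(C_0t)^k\|f\|_1$ for all $t\ge1$ and all real polynomials $f$ of degree at most $k$ in a log-concave random vector.
- **(F4)** (Borell, 1975) If a closed set has standard Gaussian measure at least $1/2$, the points within distance $t$ of it have measure at least $1-e^{-t^2/2}$.
- **(F5)** (Boucheron et al., 2013, Chapter 15) For independent $\eta_i\ge0$ and $t\ge1$, $\|\sum_i\eta_i\|_t\le C(\sum_i\mathrm E\eta_i+t\|\max_i\eta_i\|_t)$.

Proofs not given in the main text are in the appendix.

## 3 Approximation Error Bound by the Nyström Method

We begin by relating the Nyström error to $\Delta$. Let $\mathcal H_a^r$ be the span of the top $r$ eigenfunctions of $L_m$, omitting any with eigenvalue zero, and let $\Pi_r$ be the projection onto it. Define
$$\mathcal E_r=\sup\{\|f\|_{L_2(P)}^2:\ \|f\|_{\mathcal H}\le1,\ f\perp\mathcal H_a^r\}.$$
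For a finite data set, the rank $r$ Nyström approximation $\widetilde K(r)$ is the Gram matrix of the functions $\Pi_r\kappa(x_i,\cdot)$. Therefore $\|K-\widetilde K(r)\|=N\mathcal E_r$, a dual form of the identity used by Jin et al. (2011). We always have $\mathcal E_r\ge\rho_{r+1}$. The following consequence of a bound on $\Delta$ is standard.

**Proposition 1.** *If $\Delta\le\epsilon<1$, then for all $k$ and $r$,*
$$|\hat\rho_k-\rho_k|\le\epsilon(\rho_k+\lambda),\qquad \mathcal E_r\le\frac{(1+\epsilon)\rho_{r+1}+2\epsilon\lambda}{1-\epsilon}.\tag{4}$$

*Proof.* We have $(1-\epsilon)L-\epsilon\lambda\preceq L_m\preceq(1+\epsilon)L+\epsilon\lambda$, so the first claim follows from the min-max principle. A unit $f\perp\mathcal H_a^r$ satisfies $(1-\epsilon)\langle f,Lf\rangle-\epsilon\lambda\le\langle f,L_mf\rangle\le\hat\rho_{r+1}$, which gives the second. ∎

Our upper and lower bounds are stated in terms of
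$$\Psi=\sqrt{\frac Rm}+\frac Rm+\max_{2\le s\le q}\frac{B_s}{s}\Big(\frac qm\Big)^{1-1/s}.$$

**Theorem 2.** *For every $\kappa$, $P$, $\lambda$, $m$ and $q\ge\ln d$, we have $\|\Delta\|_q\le C\Psi$.*

**Theorem 3.** *Assume $\lambda\le\rho_1$ and $|X|^2\ge R/\theta\ge2$ almost surely. If $q\le R\le m$, then $\|\Delta\|_q\ge c\,\theta^{-1/2}\Psi$.*

Solving for $m$ and applying Markov's inequality gives the following.

**Corollary 4.** *Let $0<\epsilon\le1/2$ and $q\ge\ln d$. If $m\ge Cm_*$, where*
$$m_*=\frac R{\epsilon^2}+q\max_{2\le s\le q}\Big(\frac{B_s}{\epsilon s}\Big)^{s/(s-1)},$$
*then with probability at least $1-e^{-q}$, we have $\Delta\le\epsilon$ and (4) holds for all $k$ and $r$.*

**Remark.** Under the assumptions of Theorem 3, $\|\Delta\|_q\le\epsilon$ forces $m\ge cm_*/\theta$. If $\kappa$ and $P$ are invariant under a transitive group, then $R=d$ and $\theta=1$, so $m_*$ is the correct order for each such kernel. The lower bound concerns $\Delta$. We do not claim that it bounds $\mathcal E_r$ from below.

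As an illustration, consider products of kernels that satisfy the incoherence and power law assumptions of Jin et al. (2011).

**Corollary 5.** *Let $\kappa$ and $P$ be products of $D\ge2$ factors. Assume each factor has $L_2$-normalized eigenfunctions bounded by $\mu$, and $k$-th eigenvalue at most $c_1k^{-p}$, where $p>1$. For $m\ge3$, with probability at least $1-m^{-p}$,*
$$\mathcal E_r\le3\rho_{r+1}+C\Big(\frac{\ln^{D-1}m}{m}\Big)^p\quad\text{for all }r,$$
*where $C$ depends only on $D,\mu,c_1,p$.*

**Remark.** If the factors have eigenvalues of exact order $k^{-p}$, the last term has the order of $\rho_{m+1}$. Uniform sampling is then within a constant factor of the best approximation at every rank $r\le m$. The bound (1) gives $\ln^Dm$ in place of $\ln^{D-1}m$. Dolbeault et al. (2023) reached the optimal order with specially selected points.

We prove Theorem 2 in two steps. Section 3.1 fixes the samples and averages over random signs. Section 3.2 averages over the samples.

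### 3.1 Bound for Random Signs using Polynomials of Low Degree

**Theorem 6.** *Let $A_1,\dots,A_m$ be real symmetric matrices of rank at most two. Put $\sigma=\|\sum_iA_i^2\|^{1/2}$ and $w_q=\max_{h\in\mathcal K_q}\|\sum_ih_iA_i\|$. Then*
$$\Big\|\sum_i\varepsilon_iA_i\Big\|_q\le C\Big(\sigma+w_q+e^{-q}\big(\operatorname{tr}\textstyle\sum_iA_i^2\big)^{1/2}\Big).$$

**Remark.** In dimension $n$, the last term is at most $\sigma$ once $q\ge\ln n$. The bound can then be reversed, by (F1) and Jensen's inequality. The noncommutative Khintchine inequality (Lust-Piquard and Pisier, 1991) gives $\sigma\sqrt q$ instead. Rectangular rank-one coefficients are covered by symmetric dilation. Splitting each coefficient into many equal copies and using the central limit theorem gives $\mathrm E\|\sum_ig_iA_i\|\le C(\sigma+\sigma_*\sqrt{\ln n})$ for standard Gaussian $g_i$, where $\sigma_*^2=\sup_{|u|=1}\sum_i\langle u,A_iu\rangle^2$.

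To prove Theorem 6, normalize $\sigma+w_q=1$. Let $\xi_i$ be independent and uniform on $[-1,1]$, and let $Z=\sum_i\xi_iA_i$. We bound multiplication by $Z$ on vector-valued polynomials in $\xi$. This viewpoint is close to the Fock space method of Bandeira et al. (2026).

A *restriction of size $s\le q$* is a matrix $Y=H+\sum_{i\notin I}\xi_iA_i$ obtained from $Z$ by fixing, at values in $[-1,1]$, the variables in a set $I$ with $|I|\le s$. Its fixed part satisfies $\|H\|\le w_q\le1$. Polynomials, expectations and sums over $i$ then refer to the free variables. Define
$$\Lambda_k(Y)=\sup_F\frac{\|YF\|_2}{\|F\|_2},\qquad\beta_{l,k}(Y)=\sup_{\phi,\,u}\frac{\|\phi\,Y^lu\|_2}{\|\phi\|_2}.$$
Here $F$ is a vector-valued polynomial of degree at most $k$, $\phi$ is a scalar polynomial of degree at most $2k$, and $u$ is a fixed unit vector. Note that $\beta_{0,k}=1$.

Put $\tau_i=(1-\xi_i^2)/2\le1/2$. Integration by parts gives $\mathrm E\xi_if=\mathrm E\tau_i\partial_if$. The operator $f\mapsto-(\tau f')'$ has eigenvalue $j(j+1)/2$ on the Legendre polynomial of degree $j$. Hence, for $F$ of degree at most $k$,
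$$\|F-\mathrm EF\|_2^2\le\sum_i\mathrm E\tau_i|\partial_iF|^2\le k^2\|F\|_2^2.\tag{5}$$
For polynomials $F$ and $G$ we also have
$$\mathrm E\langle G,YF\rangle=\mathrm E\langle G,HF\rangle+\sum_i\mathrm E\tau_i\big(\langle A_iF,\partial_iG\rangle+\langle A_iG,\partial_iF\rangle\big).\tag{6}$$
Take $G=YF$, and use (5) and $\sum_i|A_ix|^2\le|x|^2$. This gives the crude bounds
$$\Lambda_k(Y)\le2k+2,\qquad\|Y^ju\|_2\le(2j)^j.\tag{7}$$

Let $n_k=1+\lceil\ln^2k\rceil$. The first lemma reduces arbitrary polynomials to polynomials with a fixed direction. It is the only place where the rank is used.

**Lemma 7.** *Let $Y$ be a restriction, $n_k\le k$ and $\Lambda\ge8$. If $\beta_{l,k}(Y)\le2\Lambda^le^{-\sqrt l}$ for all $l\le n_k$, then $\Lambda_k(Y)\le\Lambda$.*

*Proof.* Write $\beta_l=\beta_{l,k}(Y)$ and $n=n_k$. Suppose $F$ has degree at most $k$, $\|F\|_2=1$ and $\|YF\|_2>\Lambda$. The sequence $a_j=\|Y^jF\|_2$ is log-convex by the Cauchy–Schwarz inequality, so $a_{j+1}\ge\Lambda a_j$ for all $j$.

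Let $U$ have degree at most $2k$. Then $A_iU=\phi_1e_1+\phi_2e_2$ with fixed orthonormal vectors $e_1,e_2$. Hence $\|Y^lA_iU\|_2^2\le2\beta_l^2\|A_iU\|_2^2$, and
$$\sum_i\|Y^lA_iU\|_2^2\le2\beta_l^2\|U\|_2^2.$$
Now $\partial_i(Y^jF)=\sum_{l<j}Y^lA_iY^{j-1-l}F+Y^j\partial_iF$. We move the leading power of $Y$ onto $A_iU$ and apply the Cauchy–Schwarz inequality, (5) and $\tau_i\le1/2$. This yields
$$\Big|\sum_i\mathrm E\tau_i\langle A_iU,\partial_i(Y^jF)\rangle\Big|\le\|U\|_2\Big(\sum_{l<j}\beta_la_{j-1-l}+k\beta_j\Big).$$
Applying (6) to the pair $Y^nF$, $Y^{n-1}F$, we obtain
$$a_n^2\le a_na_{n-1}+a_{n-1}\Big(\sum_{l<n}\beta_la_{n-1-l}+k\beta_n\Big)+a_n\Big(\sum_{l<n-1}\beta_la_{n-2-l}+k\beta_{n-1}\Big).$$
Divide by $a_n^2$. Since $\sum_{l\ge0}e^{-\sqrt l}\le3$ and $e^{-\sqrt{n-1}}\le1/k$,
$$1\le\frac1\Lambda+\frac2{\Lambda^2}\sum_{l<n}\frac{\beta_l}{\Lambda^l}+\frac k\Lambda\Big(\frac{\beta_n}{\Lambda^n}+\frac{\beta_{n-1}}{\Lambda^{n-1}}\Big)\le\frac5\Lambda+\frac{12}{\Lambda^2}<1,$$
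a contradiction. ∎

Next, we show that $|Y^lu|^2$ essentially depends on few variables, in the spirit of Friedgut (1998).

**Lemma 8.** *Let $1\le l\le k$, and let $Q\ge(8C_0k)^{10l}$ be an integer with $s+Q\le q$. For a restriction $Y$ of size $s$,*
$$\beta_{l,k}(Y)^2\le1+\sup_{Y'}\Lambda_l(Y')^{2l},$$
*where $Y'$ ranges over restrictions of size $s+Q$.*

*Proof.* Let $f=|Y^lu|^2$. Then $\partial_if=\sum_{j<2l}\langle Y^ju,A_iY^{2l-1-j}u\rangle$. Since $w_q\le1$, we have $[(\langle x,A_iy\rangle)_i]_q\le|x||y|$ for all $x,y$. By Jensen's inequality and (7),
$$[(\mathrm E|\partial_if|)_i]_q\le2l(4l)^{2l-1}\le(4l)^{2l}.$$
By (F3), $\|\partial_if\|_2\le(2C_0)^{2l}\mathrm E|\partial_if|$. So (3) gives a set $I'$ of at most $Q$ free variables with
$$\Big(\sum_{i\notin I'}\|\partial_if\|_2^2\Big)^{1/2}\le(8C_0l)^{2l}/\sqrt Q.$$
Let $g$ be the conditional expectation of $f$ given the variables in $I'$. The left inequality in (5), applied conditionally, shows that $\|f-g\|_2$ obeys the same bound. Fixing the variables in $I'$ turns $Y$ into a restriction of size $s+Q$, so $g\le\sup_{Y'}\Lambda_l(Y')^{2l}$ pointwise.

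Let $\phi$ have degree at most $2k$ and $\|\phi\|_2=1$. Let $t=8k$, with conjugate exponent $t'$. Interpolation and (F3) give $\|\phi^2\|_{t'}\le\|\phi^2\|_2^{2/t}\le2C_0$. Therefore
$$\mathrm E\phi^2(f-g)\le2C_0\|f-g\|_t\le2C_0(8C_0k)^{2l}\|f-g\|_2\le(8C_0k)^{5l}/\sqrt Q\le1.\qquad∎$$

The two lemmas can be iterated with summable losses. Let $J=\lceil\ln^4q\rceil$.

**Lemma 9.** *There are universal constants $\Gamma$ and $q_0$ such that $\Lambda_J(Z)\le\Gamma$ for $q\ge q_0$.*

*Proof.* Let $Q=\lceil(8C_0J)^{10n_J}\rceil$. Since $\ln Q=O((\ln\ln q)^3)$, we have $JQ\le q$ for $q\ge q_0$. Choose $k_0\ge3$ such that $4n_k\le k$ for all $k>k_0$. Put $\Gamma=e^2(2k_0+2)$ and $\Gamma_k=\Gamma e^{-2/\sqrt k}\ge8$.

We prove by induction on $k\le J$ that $\Lambda_k(Y)\le\Gamma_k$ for every restriction of size $(J-k)Q$. For $k\le k_0$ this follows from (7). Let $k>k_0$ and $1\le l\le n_k$. Since $(J-k)Q+Q\le(J-l)Q$, Lemma 8 and the induction hypothesis give
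$$\beta_{l,k}(Y)\le2\Gamma_l^l=2\Gamma_k^l\,e^{-2\sqrt l+2l/\sqrt k}\le2\Gamma_k^l\,e^{-\sqrt l},$$
where the last step uses $4l\le k$. Lemma 7 now gives $\Lambda_k(Y)\le\Gamma_k$. ∎

At degree $q$, Lemma 8 would fix more than $q$ variables. We use isoperimetry to pass from degree $J$ to degree $q$.

**Lemma 10.** *After increasing $q_0$, we have $\beta_{l,q}(Z)\le C^l$ for $q\ge q_0$ and $1\le l\le n_q$.*

*Proof.* Fix $a\ge2$ with $e^{-a^2/4}(2C_0)^6\le1/2$. Below, $H$ ranges over the matrices $\sum_ih_iA_i$ with $h\in a\mathcal K_q$, so $\|H\|\le a$. Let $\Pi$ be the spectral projection of $Z$ onto the eigenvalues of modulus above $2\Gamma$. Put $Z_0=Z-Z\Pi$ and $t=2\Gamma+a$. Then $\|Z_0+H\|\le t$, and
$$(Z+H)^lu=(Z_0+H)^lu+\sum_{j<l}(Z_0+H)^{l-1-j}Z\Pi(Z+H)^ju.\tag{8}$$
With $J'=J-l$, we have $|Z\Pi y|\le(2\Gamma)^{1-J'}|Z^{J'}y|$ for every $y$.

Expand $Z^{J'}(Z+H)^ju$ into words in $Z$ and $H$. Consider a word with $b$ letters $H$, and let $W_{i_1\dots i_b}$ be the vector obtained by replacing these letters with $A_{i_1},\dots,A_{i_b}$. By the Cauchy–Schwarz inequality, the norm of the word is at most $(a\sqrt q)^b(\sum|W_{i_1\dots i_b}|^2)^{1/2}$, uniformly in $H$.

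Remove the letters from the left, using Lemma 9 for each $Z$ and $\sum_i|A_ix|^2\le|x|^2$ for each $A_i$. This gives $\sum\mathrm E|W_{i_1\dots i_b}|^2\le\Gamma^{2(J'+j-b)}$. Summing over words,
$$\mathrm E\sup_H|Z^{J'}(Z+H)^ju|\le\Gamma^{J'}(\Gamma+a\sqrt q)^j\le\Gamma^{J'}(t\sqrt q)^j.$$
Since $l=O(\ln^2q)$ and $J\ge\ln^4q$, (8) yields for large $q$
$$\mathrm E\sup_H|(Z+H)^lu|\le t^l\big(1+lq^{l/2}2^{-J'}\big)\le2t^l.$$
So this supremum is at most $4t^l$ on a closed set of probability at least $1/2$.

Write $\xi_i=2\Phi(g_i)-1$, where $g$ is a standard Gaussian vector and $\Phi$ is the normal distribution function. This map is 1-Lipschitz and bounded by one in each coordinate. Moving $g$ by at most $a\sqrt q$ therefore moves $\xi$ by an element of $a\mathcal K_q$. By (F4),
$$\Pr(|Z^lu|>4t^l)\le e^{-a^2q/2}.$$
Finally, let $\phi$ have degree at most $2q$ and $\|\phi\|_2=1$. The polynomial $f=\phi^2|Z^lu|^2$ has degree at most $6q$. By the Cauchy–Schwarz inequality and (F3),
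$$\mathrm Ef\le16t^{2l}+e^{-a^2q/4}\|f\|_2\le16t^{2l}+\tfrac12\mathrm Ef.$$
Hence $\beta_{l,q}(Z)\le(6t)^l$. ∎

*Proof of Theorem 6.* For $q\ge q_0$, Lemmas 10 and 7 give $\Lambda_q(Z)\le\Lambda$ for a universal constant $\Lambda$. For $q<q_0$ this follows from (7). Put $T=\operatorname{tr}\sum_iA_i^2$. Summing over an orthonormal basis,
$$\mathrm E\operatorname{tr}Z^{2q}=\sum_j\|Z^qe_j\|_2^2\le\Lambda^{2q-2}\sum_j\|Ze_j\|_2^2\le\Lambda^{2q-2}T.$$
With $\varepsilon_i=\operatorname{sign}\xi_i$, we have $\sum_i\varepsilon_iA_i=2\mathrm E[Z\mid\varepsilon]$. Jensen's inequality gives
$$\Big\|\sum_i\varepsilon_iA_i\Big\|_q\le2\Lambda^{1-1/q}T^{1/(2q)}\le2e\big(\Lambda+e^{-q}\sqrt T\big).\qquad∎$$

### 3.2 Bound for Random Samples using Matching Pursuit

**Theorem 11.** *Let $X_1,\dots,X_m$ be independent random vectors in a separable Hilbert space, independent of the signs, with $\mathrm E|X_i|^{2q}<\infty$. Put*
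$$V=\sum_i|X_i|^2X_iX_i^\top,\qquad v_q=\|V\|_{q/2}^{1/2},\qquad\omega_q=\sup_{|y|=1}\Big\|\sum_i\varepsilon_i\langle X_i,y\rangle^2\Big\|_q.$$
*Then*
$$\max(v_q,\omega_q)\le\Big\|\sum_i\varepsilon_iX_iX_i^\top\Big\|_q\le C\Big(v_q+\omega_q+e^{-q}\sqrt{\operatorname{tr}\mathrm EV}\Big).$$
*In dimension $n$, the last term is at most $v_q$ for $q\ge\ln n$.*

Theorem 6, applied conditionally, produces the random parameter
$$w_q=\sup_{|x|=1}[(\langle X_i,x\rangle^2)_i]_q.$$
Its maximizing direction depends on the samples, whereas the direction in $\omega_q$ is fixed. We use matching pursuit (Mallat and Zhang, 1993) to build, from a few samples, a direction in which the remaining samples are large. Approximating extremal vectors by sparse ones is also central to Tikhomirov (2018). Here each new sample is weighted by its correlation with the current direction, so the dimension enters only at the first step.

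**Lemma 12.** *If $v>0$, $v^2\ge\|\mathrm EV\|$ and $t\ge32v$, then*
$$\Pr\big(w_q>t,\ \|V\|\le v^2\big)\le\frac{\operatorname{tr}\mathrm EV}{v^2}\Big(\frac{C\omega_q}t\Big)^q.$$

*Proof.* Write $\alpha_i=|X_i|^2$ and $u_i=X_i/|X_i|$, with $u_i=0$ if $X_i=0$. Fix a realization in the event. Then $\sum_i\alpha_i^2\langle u_i,y\rangle^2\le v^2|y|^2$ for all $y$.

*Step 1: an eigenvector without small overlaps.* Let $z_i=\langle u_i,x\rangle^2$. Maximize $\sum_ih_i\alpha_i(z_i-1/q)$ over nonnegative $h\in\mathcal K_q$ and unit $x$ in the span of the samples. For all such $h$ and $x$,
$$\sum_ih_i\alpha_i\min(z_i,1/q)\le\sqrt q\Big(\sum_i\alpha_i^2z_i/q\Big)^{1/2}\le v.$$
Take a pair attaining $w_q$ and set $h_i=0$ wherever $z_i<1/q$. This shows that the maximum is at least $w_q-v$.

Fix a maximizer $(h,x)$, with $h_i=0$ if $X_i=0$. Optimality in $h$ shows that $h_i>0$ implies $z_i\ge1/q$. Optimality in $x$ gives
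$$\sum_ih_i\alpha_i\langle u_i,x\rangle u_i=\gamma x,\qquad\gamma\ge t/2\ge16v.\tag{9}$$
We say that an index with $h_i>0$ has *level* $j\ge0$ if $4^j\le qz_i<4^{j+1}$. The indices of level $j$ satisfy $\sum h_i^2z_i\le4^{j+1}$.

*Step 2: the pursuit.* Start from $y_0=0$. Call an unused index $i$ *eligible* at $y_k$ if $h_i>0$ and $|\langle u_i,y_k\rangle|\le|\langle u_i,x\rangle|/2$. Using an eligible index of level $j$ means setting
$$y_{k+1}=y_k\pm2^{j-1}q^{-1/2}u_i,\tag{10}$$
with the sign of $\langle u_i,x\rangle$. The number $\langle u_i,x-y_k\rangle$ has that sign and has modulus at least the step length. So the step lowers $|x-y_k|^2$ by at least $4^j/(4q)$.

After $k$ steps with levels $j_1,\dots,j_k$, put $g_k=\sum_{a\le k}4^{j_a}/(4q)$. Then $|x-y_k|^2\le1-g_k$, that is, $2\langle x,y_k\rangle\ge|y_k|^2+g_k$. Consequently,
$$\frac k{4q}\le g_k\le1,\qquad\sum_{i\text{ used}}z_i\le16g_k,\qquad\langle x,y_k\rangle\ge\max\Big(\frac{|y_k|^2}2,\ |y_k|\sqrt{g_k}\Big).\tag{11}$$
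For $k\ge1$ we have $y_k\ne0$, and we write $\bar y_k=y_k/|y_k|$. We stop when
$$\sum_{i\text{ unused}}h_i\langle X_i,\bar y_k\rangle^2\ge\gamma/16.\tag{12}$$

Suppose $k\ge1$ and (12) fails. Take the inner product of (9) with $y_k$, and split the sum into three parts.

- The used indices contribute at most $4\sqrt{g_k}\,v|y_k|\le\gamma\langle x,y_k\rangle/4$, by the Cauchy–Schwarz inequality and (11).
- The unused, ineligible indices contribute at most $2\sum_{\text{unused}}h_i\langle X_i,y_k\rangle^2\le\gamma|y_k|^2/8\le\gamma\langle x,y_k\rangle/4$.
- The eligible indices therefore contribute at least $\gamma\langle x,y_k\rangle/2$.

For some $j$, the set $G$ of eligible indices of level $j$ thus contributes at least $2^{-j-2}\gamma\langle x,y_k\rangle$. By the Cauchy–Schwarz inequality and (11),
$$\sum_{i\in G}\frac{\alpha_i^2\langle u_i,\bar y_k\rangle^2}{v^2}\ge2^{-4j-6}\frac{\gamma^2}{v^2}g_k\ge16^{-j}\,\frac kq.\tag{13}$$
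For $k=0$, every index with $h_i>0$ is eligible, and $\gamma=\sum_ih_i\alpha_iz_i$. For some $j$, the set $G$ of indices of level $j$ contributes at least $2^{-j-1}\gamma$ to this sum. The same argument gives
$$\sum_{i\in G}\alpha_i^2/v^2\ge16^{-j}.\tag{14}$$

*Step 3: counting.* A *path* $\pi$ is a sequence of distinct indices $i_1,\dots,i_n$, $n\ge1$, together with signs and integers $j_a\ge0$ such that $\sum_a4^{j_a}\le4q$. Through (10), a path defines vectors $y_k$ that depend only on $X_{i_1},\dots,X_{i_k}$. Define its weight by
$$W(\pi)=\frac{\alpha_{i_1}^2}{v^2}\prod_{k=1}^{n-1}\frac{\alpha_{i_{k+1}}^2\langle u_{i_{k+1}},\bar y_k\rangle^2}{v^2},$$
with $\bar y_k=0$ if $y_k=0$. Let $E_\pi$ be the event $[(\langle X_i,\bar y_n\rangle^2)_{i\notin\pi}]_q\ge t/32$.

For the fixed realization, run the pursuit at random. At each step, take the least valid $j$ and choose $i\in G$ with probability proportional to its term in (13) or (14). By (11) the process stops, and by (12) it stops at a path for which $E_\pi$ holds. Since $j\le4^j/4$, we have $\sum_aj_a\le q$. The probability of stopping at $\pi$ is therefore at most
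$$16^{\sum_aj_a}\frac{q^{n-1}}{(n-1)!}W(\pi)\le(16e)^qW(\pi).$$
These probabilities sum to one. So on the event of the lemma,
$$1\le(16e)^q\sum_\pi W(\pi)\mathbf 1_{E_\pi}.\tag{15}$$

We now take expectations over the samples. Given the samples on $\pi$, the direction $\bar y_n$ is fixed and the other samples are independent of it. By (F1) and Markov's inequality, $E_\pi$ has conditional probability at most $(C\omega_q/t)^q$.

For fixed signs and integers $j_a$, integrate out $X_{i_n}$ and sum over $i_n$, then do the same for $i_{n-1}$, and so on. Each index other than $i_1$ contributes a factor at most $\|\mathrm EV\|/v^2\le1$. The index $i_1$ contributes $\operatorname{tr}\mathrm EV/v^2$.

Finally, $(4^{j_a})_a$ is a composition of an integer at most $4q$, and $n\le4q$. So there are at most $2^{8q}$ choices of the integers and signs. Substituting these bounds into (15) proves the lemma. ∎

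*Proof of Theorem 11.* The lower bound by $\omega_q$ is immediate. The lower bound by $v_q$ follows from $\mathrm E_\varepsilon(\sum_i\varepsilon_iX_iX_i^\top)^2=V$ and Jensen's inequality.

Put $v_0=v_q+e^{-q}\sqrt{\operatorname{tr}\mathrm EV}$, so that $v_0^2\ge\|\mathrm EV\|$. We may assume $v_0>0$. For $t\ge32v_0$, Lemma 12 with $v=t/32$ gives
$$\Pr(w_q>t)\le\Pr\big(32\|V\|^{1/2}>t\big)+e^{2q}(32v_0/t)^2(C\omega_q/t)^q.$$
Integrating against $qt^{q-1}dt$ yields $\|w_q\|_q\le C(v_0+\omega_q)$.

Since $\operatorname{tr}V=\sum_i\alpha_i^2$ and $\max_i\alpha_i^2\le\|V\|$, (F5) gives $e^{-q}\|\sqrt{\operatorname{tr}V}\|_q\le Cv_0$. Now apply Theorem 6 conditionally on the samples, within their span, and take $L_q$ norms. ∎

*Proof of Theorem 2.* Let $X_i=X(\hat x_i)$ and $\Sigma=\mathrm EX_1X_1^\top\preceq I$, so that $\Delta=\|\frac1m\sum_iX_iX_i^\top-\Sigma\|$. By symmetrization, $m\|\Delta\|_q\le2\|\sum_i\varepsilon_iX_iX_i^\top\|_q$.

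We have $\|V\|\le Rm(1+\Delta)$ and $\operatorname{tr}\mathrm EV\le mRd$. By (F2), $\omega_q/m$ is at most a constant times the last term of $\Psi$. Theorem 11 gives
$$\|\Delta\|_q\le C\Psi+C\sqrt{R/m}\,\|\Delta\|_q^{1/2}.$$
Since $\Delta$ is bounded and $R/m\le\Psi$, the claim follows. ∎

## 4 Application of the Nyström Method to Kernel Classification

Following Jin et al. (2011), we restrict the classifier to the sampled subspace, so that it has at most $m$ support vectors. Let $(x_j,y_j)$, $j\le N$, be independent and identically distributed examples with $x_j\sim P$ and $y_j\in\{-1,1\}$. We take them to be independent of the points $\hat x_i$, which need no labels.

Let $\ell$ be a convex, twice continuously differentiable loss, and let $\mathcal L(f)=\mathrm E\,\ell(yf(x))$. Assume that $f^*$ minimizes $\mathcal L$ over $\mathcal H$ and that $\|f^*\|_{\mathcal H}\le M$. Assume also that $|\ell'|\le G$ and $0<a_1\le\ell''\le a_2$ on $[-M,M]$. Let $\hat f$ minimize the training loss over $\{f\in\mathcal H_a^r:\|f\|_{\mathcal H}\le M\}$.

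**Theorem 13.** *We have*
$$\mathrm E\mathcal L(\hat f)-\mathcal L(f^*)\le\frac{a_2M^2}2\,\mathrm E\mathcal E_r+\frac{2G^2r}{a_1N}.$$
*Under the condition of Corollary 4 with $\epsilon=1/2$, moreover, $\mathrm E\mathcal E_r\le3\rho_{r+1}+2\lambda+e^{-q}$.*

**Remark.** For the kernels in Corollary 5, take $r=m$ of order $N^{1/(p+1)}(\ln N)^{(D-1)p/(p+1)}$. The excess risk is then $O\big((\ln^{D-1}N/N)^{p/(p+1)}\big)$. The same argument gives the same order for a classifier built on the exact top $m$ eigenfunctions.

## 5 Conclusion

We have shown that the norm of a symmetrized sum of independent operators $X_iX_i^\top$ is determined, in moments of order at least the logarithm of the dimension, by its variance and its fluctuations in one fixed direction. For kernels, this replaces the sample size $R\ln d$ by an explicit quantity. That quantity is never of larger order, and it is necessary for operator approximation when the leverage scores are of equal order. It yields relative error bounds for the Nyström method at all ranks, and a bound on the number of support vectors. We have not optimized the universal constants.

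## Appendix

### Proof of Theorem 3

Since $\lambda\le\rho_1$, we have $1/2\le\|\Sigma\|\le1$. By Jensen's inequality,
$$m\,\mathrm E\Delta^2\ge\big\|\mathrm E|X_1|^2X_1X_1^\top-\Sigma^2\big\|\ge\Big(\frac R\theta-1\Big)\|\Sigma\|\ge\frac R{4\theta}.$$
Hence $R/m\le\sqrt{R/m}\le2\sqrt\theta\,\|\Delta\|_q$.

Center each $\langle X_i,y\rangle^2$, and use symmetrization together with $\|\sum_i\varepsilon_i\|_q\le\sqrt{qm}$. This gives
$$\omega_q/m\le2\|\Delta\|_q+\sqrt{q/m}\le2\|\Delta\|_q+\sqrt{R/m}.$$
As $q\le m$, (F2) shows that the last term of $\Psi$ is at most $C\omega_q/m$. Adding the three estimates proves the theorem. ∎

### Proof of Corollary 5

Constants here may depend on $D,\mu,c_1,p$. Let $\lambda=b^{-p}$ with $1\le b\le m$. Summing over dyadic blocks of indices gives
$$d\le R\le C\sum_{k\in\mathbb N^D}\min\big(1,(b/k_1\cdots k_D)^p\big)\le Cb\ln^{D-1}m.$$
We claim that $B_s\le Cs^{D-1}b^{1-1/s}$ for $s\ge2$.

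First consider one factor, with eigenfunctions $\varphi_k$. Let $f=\sum_ka_k\varphi_k$, and let $f_j$ be its part with $2^j\le k<2^{j+1}$. Then $\|f_j\|_{L_\infty}\le\mu2^{j/2}\|f_j\|_{L_2}$. With $\eta_j=2^{j(1-1/s)/2}\|f_j\|_{L_2}$, interpolation gives $\|f_j\|_{L_{2s}}\le\mu\eta_j$. For any $T>0$, the triangle and Cauchy–Schwarz inequalities yield
$$\|f\|_{L_{2s}}^2\le CT^{1-1/s}\sum_k\big(1+(k/T)^p\big)a_k^2.\tag{16}$$

Let $f^\downarrow$ be the decreasing rearrangement of $|f|$. Bound the blocks $j\le n$ in $L_\infty$, and the others by Chebyshev's inequality. This gives
$$2^{-n/(2s)}f^\downarrow(2^{-n})\le\mu\sum_j2^{-|n-j|/(2s)}\eta_j.$$
As a sequence in $n$, the right side has $\ell_\infty$ norm at most $C\sqrt s\,|\eta|$ and $\ell_2$ norm at most $Cs|\eta|$. Its $\ell_{2s}$ norm is therefore at most $C\sqrt s\,|\eta|$. Since $\|f\|_{L_{2s}}^{2s}\le\sum_{n\ge1}2^{-n}f^\downarrow(2^{-n})^{2s}$, we obtain
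$$\|f\|_{L_{2s}}^2\le Cs\sum_kk^{1-1/s}a_k^2.\tag{17}$$

For the product kernel, apply (17) in each of the first $D-1$ variables, using Minkowski's inequality in $L_s$ after each application. Then apply (16) in the last variable with $T=b/(k_1\cdots k_{D-1})$. The result is
$$\|f\|_{L_{2s}}^2\le Cs^{D-1}b^{1-1/s}\sum_k\big(1+\lambda(k_1\cdots k_D)^p\big)a_k^2\le Cs^{D-1}b^{1-1/s}\|f\|_\lambda^2,$$
which proves the claim.

Take $q=\lceil p\ln m\rceil$ and $\epsilon=1/2$. Since $D\ge2$ and $s^{1/(s-1)}\le2$,
$$m_*\le Cb\ln^{D-1}m+Cq\cdot q^{D-2}b\le Cb\ln^{D-1}m.$$
Choose $b=cm/\ln^{D-1}m$ with $c$ small. Then $d\le m$, so $q\ge\ln d$, and Corollary 4 gives $\mathcal E_r\le3\rho_{r+1}+2b^{-p}$. If this choice has $b<1$, the conclusion follows from $\mathcal E_r\le1$. ∎

### Proof of Theorem 13

Condition on the points $\hat x_i$. The function $\Pi_rf^*$ is feasible, and the derivative of $\mathcal L$ vanishes at $f^*$. Taylor's formula gives
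$$\mathcal L(\Pi_rf^*)-\mathcal L(f^*)\le\frac{a_2}2\|f^*-\Pi_rf^*\|_{L_2}^2\le\frac{a_2M^2}2\mathcal E_r.$$

For the estimation error, we use the stability argument of Gonen and Shalev-Shwartz (2018). Draw $N+1$ examples. Let $\bar f$ minimize their total loss over the feasible set, and let $\bar f_j$ be the minimizer without example $j$. Put
$$\delta_j=\ell(y_j\bar f_j(x_j))-\ell(y_j\bar f(x_j)),\qquad e_j^2=\sum_i(\bar f_j-\bar f)^2(x_i).$$
Optimality of the two minimizers and strong convexity give $\delta_j\ge a_1e_j^2/2$.

Let $h_j$ be the diagonal entries of the orthogonal projection onto $\{(f(x_i))_i:f\in\mathcal H_a^r\}$, so that $\sum_jh_j\le r$. Then $\delta_j\le G\sqrt{h_j}\,e_j$, and hence $\delta_j\le2G^2h_j/a_1$. Averaging over $j$ and using exchangeability,
$$\mathrm E\mathcal L(\hat f)\le\mathcal L(\Pi_rf^*)+\frac{2G^2r}{a_1(N+1)}.$$
Taking the expectation over the points $\hat x_i$ proves the first claim. The second follows from Corollary 4 and $\mathcal E_r\le1$. ∎
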